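# THE MAXIMUM DECREASE IN UNIFORM ARC CAPACITIES UNDER k ARC FAILURES IN EULERIAN AND BALANCED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a feasible network in which total supply equals total demand and all arcs have capacity $U$. We ask for the largest $\tau$ such that, with capacities $U-\tau$, the network stays feasible after the deletion of any $k$ arcs, where $k$ is part of the input. For undirected and Eulerian networks with $n$ nodes and $m$ arcs, we reduce this problem to at most $n-1$ instances of the case $k=0$, which gives an $O(m^2n^2)$ time algorithm. For a directed network in which the two directions of each cut differ in size by a factor of at most $\beta$, we give an exact $O(m^2n^{\lceil 2\beta\rceil+2})$ time algorithm. Under the Exponential Time Hypothesis, the exponent cannot be made $o(\beta)$. We also show that the problem becomes NP-hard on undirected networks if supply may exceed demand, or if a failed edge keeps a fixed fraction $\theta\in(0,1)$ of its capacity.

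**Keywords:** Feasible Flow, Most Vital Arcs, Gomory–Hu Tree, Balanced Digraph.

**MSC:** 90B10, 90C27, 68Q25.

## 1. INTRODUCTION

Let $D=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Parallel arcs are allowed, but loops and isolated nodes are not. Node $i$ has a *demand* $d_i$, which is negative at supply nodes. The demands sum to zero and are not all zero. Every arc has the same capacity $U>0$. The network is *feasible* if some vector $x$ satisfies

$$\sum_{a \text{ entering } i}x_a-\sum_{a\text{ leaving } i}x_a=d_i,\qquad \forall\, i\in N, \tag{1}$$

$$0\le x_a\le U,\qquad \forall\, a\in A. \tag{2}$$

We assume that $D$ is feasible. For $\tau\le U$, the *$\tau$-network* is $D$ with capacities $U-\tau$. Ghiyasvand [6] showed how to compute the largest $\tau$ for which the $\tau$-network is feasible, and named this the *MDUAC-problem*.

Call a network *$k$-secure* if it is feasible after the deletion of any set of at most $k$ arcs. The flow may be chosen after the deletion. We study

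$$\tau_k^*=\text{the largest }\tau\text{ such that the }\tau\text{-network is }k\text{-secure}.$$

A negative value means that the capacity has to be increased, and $\tau_k^*=-\infty$ means that no capacity is enough. The MDUAC-problem is the case $k=0$.

For $\beta\ge1$, a network is *$\beta$-balanced* [2] if, for each node set, the number of leaving arcs is at most $\beta$ times the number of entering arcs. The 1-balanced networks are the *Eulerian* ones, in which every node has equal in-degree and out-degree. They include undirected networks (see Section 3.1). We compute $\tau_k^*$ and a worst set of failures, for arbitrary $k$ and real demands, in strongly polynomial time for every fixed $\beta$. The exponent is linear in $\beta$, and we prove that this is necessary under the Exponential Time Hypothesis (ETH).

In [6], the MDUAC-problem is contrasted with the most vital arc problem: the former lowers all capacities equally, while the latter removes an arc. Our question applies both operations together. Finding the $k$ most vital arcs for a maximum flow [18] is strongly NP-hard for general capacities [19]. With uniform capacities it is easy for one source and one sink, since any $k$ arcs of a minimum cut will do. With many sources and sinks it is hard again in directed networks, because it contains the problem of destroying all perfect matchings of a bipartite graph [11].

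The closest positive result is due to Zenklusen [20]. When supply equals demand, he finds the cheapest way to destroy feasibility in pseudo-polynomial time. He allows general capacities and deletion costs, but the network must be planar. We know of no earlier polynomial algorithm for our problem on undirected networks of arbitrary topology with $k$ unbounded. Trying all failures takes $\binom mk$ MDUAC computations.

Several of our tools are borrowed. The use of a Gomory–Hu tree for a constrained cut problem goes back to Padberg and Rao [17]. Lemma 12 is a signed version of the cut counting theorem of Fung and Harvey [3] and of Hariharan and Panigrahi [9], and it follows the proof in [3]. Algorithm 2 combines Lawler's partitioning scheme [12] with the Newton iteration of McCormick and Ervolina [15], which is also used in [6].

Five sections follow. Section 2 collects known results. Section 3 expresses $\tau_k^*$ by cuts and introduces the pattern of a cut. Sections 4 and 5 give the algorithms for Eulerian and balanced networks. Section 6 contains the lower bounds.

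The problem arises whenever links of one standard size may fail. In the distribution example of [6], a company hires the same space on each lorry. Hiring the least feasible space leaves no margin, so a single breakdown can prevent delivery. The quantity $U-\tau_k^*$ is the least space per lorry that guarantees delivery despite $k$ breakdowns. If the lorries make round trips and each leg is an arc, then the network is Eulerian.

## 2. PRELIMINARIES

### 2.1. *Feasibility and restricted minimum cuts*

For $S\subseteq N$, let $d(S)=\sum_{i\in S}d_i$, and let $\rho(S)$ be the number of arcs entering $S$. Then

$$c(S)=\rho(S)+\rho(N\setminus S)$$

is the cut function of the undirected multigraph underlying $D$.

**Theorem 1** (Gale [4], Hoffman [10]). A network with nonnegative capacities and $d(N)=0$ is feasible if and only if, for each $S\subseteq N$, the total capacity of the arcs entering $S$ is at least $d(S)$. The same criterion holds when $d(N)\le0$ and "$=$" is replaced by "$\ge$" in (1).

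A maximum flow can be computed in $O(mn)$ time [16]. We use the following standard construction.

**Lemma 2.** Let $L$ be the family of sets $S\subseteq N$ satisfying $O(n)$ given conditions of the forms "$u\in S$", "$v\notin S$" and "$u\in S$ if and only if $v\in S$". Let $\lambda\ge0$ and $g\in\mathbb R^N$. One maximum flow computation, on $n+2$ nodes and $O(m)$ arcs, either shows that $L$ is empty or minimizes $\lambda\rho(S)-g(S)$ over $L$.

**Proof.** Give each arc capacity $\lambda$, and add a source $s$ and a sink $t$. Add an arc $(i,t)$ of capacity $g_i$ if $g_i>0$, and an arc $(s,i)$ of capacity $-g_i$ if $g_i<0$. The cut with sink side $S\cup\{t\}$ has capacity $\lambda\rho(S)-g(S)$ plus a constant. The three kinds of conditions are enforced by infinite arcs $(u,t)$, $(s,v)$, and the pair $(u,v),(v,u)$, respectively. □

### 2.2. *Cut trees and splitting off*

**Theorem 3** (Gomory and Hu [7]). With $n-1$ maximum flow computations, one can find a tree on $N$ with the following property. If a tree edge $uv$ is removed, then the component containing $u$ minimizes $c(S)$ among all sets with $u\in S$ and $v\notin S$.

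**Theorem 4** (Lovász [13]; see also Mader [14]). Let $w$ be a node of a loopless undirected multigraph in which all degrees are even. The edges at $w$ can be paired so that replacing each pair $xw,wy$ by an edge $xy$, and then deleting $w$, preserves the maximum number of edge-disjoint paths between any two other nodes.

## 3. THE MAXIMUM DECREASE UNDER k ARC FAILURES

### 3.1. *Smallest k-average cuts*

For a set $S$ with $d(S)>0$, define its *$k$-average* by

$$\psi_k(S)=\begin{cases}U-\dfrac{d(S)}{\rho(S)-k},&\rho(S)>k,\\[2mm]-\infty,&\rho(S)\le k.\end{cases}$$

For $k=0$, this is the average of a cut defined in [6].

**Theorem 5.** $\tau_k^*=\min\{\psi_k(S): d(S)>0\}$. If $S$ attains the minimum, then deleting any $\min\{k,\rho(S)\}$ arcs entering $S$ makes the $\tau$-network infeasible for every $\tau>\tau_k^*$.

**Proof.** The least number of arcs entering $S$ after at most $k$ deletions is $\max\{\rho(S)-k,0\}$. By Theorem 1, the $\tau$-network is therefore $k$-secure if and only if

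$$d(S)\le (U-\tau)\max\{\rho(S)-k,\,0\},\qquad\forall\, S\subseteq N. \tag{3}$$

The inequality always holds when $d(S)\le0$. When $d(S)>0$, it is equivalent to $\tau\le\psi_k(S)$. Both assertions follow. □

In an *undirected* network, an edge can carry up to its capacity in either direction, and a failure removes the whole edge. Such a network is $k$-secure exactly when (3) holds with $\rho(S)$ equal to the number of edges in the cut. The same condition results from replacing each edge by two opposite arcs. Hence undirected networks are a special case of Eulerian ones.

The difficulty in (3) is the restriction to $d(S)>0$. A $k$-secure network may have exponentially many sets with $\rho(S)\le k$. On these sets the denominator $\rho(S)-k$ is not positive, so the methods of [6,15] do not apply directly.

### 3.2. *The pattern of a cut*

Fix a tree as in Theorem 3. Removing a tree edge leaves two components whose demands sum to zero. Keep the edges for which these demands are nonzero, and list them as

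$$(v_1,u_1),\dots,(v_p,u_p),\qquad p\le n-1.$$

The ends are named so that the component $W_i$ containing $u_i$ has $d(W_i)>0$. Let $\chi_S$ be the indicator function of $S$. The *pattern* of $S$ is the vector $\pi(S)\in\{-1,0,1\}^p$ given by

$$\pi_i(S)=\chi_S(u_i)-\chi_S(v_i). \tag{4}$$

**Lemma 6.** For every $S\subseteq N$:

a. $d(S)=\sum_{i=1}^p d(W_i)\,\pi_i(S)$.

b. If $d(S)>0$, then $\pi_i(S)=1$ for some $i$.

c. If $\pi_i(S)\ne0$, then $c(S)\ge c(W_i)$.

**Proof.** a. Both sides are additive over the nodes of $S$, so it is enough to take $S=\{j\}$. Since $d(N)=0$, we have $d_j=-\sum_C d(C)$, where $C$ runs over the components of the tree after deleting $j$. Consider the tree edge from $j$ to $C$. If it is not listed, then $d(C)=0$. If it is edge $i$ and $j=u_i$, then $-d(C)=d(W_i)$. If it is edge $i$ and $j=v_i$, then $-d(C)=-d(W_i)$. Summing gives the formula.

b. This follows from (a), since all $d(W_i)$ are positive.

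c. This follows from Theorem 3 and $c(S)=c(N\setminus S)$. □

Since $d\neq0$, part (a) gives $p\ge1$. From now on, the pairs are numbered so that

$$\kappa:=c(W_1)=\min_i c(W_i).$$

## 4. A STRONGLY POLYNOMIAL TIME ALGORITHM FOR EULERIAN NETWORKS

In this section $D$ is Eulerian, so $c=2\rho$. By Lemma 6(c),

$$\pi(S)\ne0\quad\Longrightarrow\quad\rho(S)\ge\rho(W_1). \tag{5}$$

If $\rho(W_1)\le k$, then $\tau_k^*=-\infty$ by Theorem 5. Suppose that $\rho(W_1)>k$. By (5) and Menger's theorem, for each $i$ there are $k$ arc-disjoint directed paths from $v_i$ to $u_i$. Choose any such paths, and let $D_i$ be obtained from $D$ by reversing all their arcs. Let $\rho_i(S)$ be the number of arcs of $D_i$ entering $S$.

**Lemma 7.** $\rho_i(S)=\rho(S)-k\,\pi_i(S)$.

**Proof.** For a path from $v_i$ to $u_i$, the number of arcs entering $S$ minus the number leaving $S$ equals $\pi_i(S)$. Reversing the path exchanges these two numbers. □

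The next theorem replaces all possible failures by these $p$ networks.

**Theorem 8.** If $D$ is Eulerian and $\rho(W_1)>k$, then

$$\tau_k^*(D)=\min_{1\le i\le p}\tau_0^*(D_i).$$

**Proof.** Let $d(S)>0$. By Lemma 6(b), $\max_i\pi_i(S)=1$. Thus, by Lemma 7 and (5),

$$\min_i\rho_i(S)=\rho(S)-k\ge1. \tag{6}$$

Hence $\psi_k(S)=\min_i\,(U-d(S)/\rho_i(S))$. Minimize over $S$, exchange the two minima, and apply Theorem 5 to $D$ and to each $D_i$. The proof of Theorem 5 does not use feasibility at capacity $U$, so it applies to $D_i$. □

Let $U'$ be the sum of the positive demands. By (6) and Theorem 1, each $D_i$ is feasible with capacity $U'$, so it is a valid input for the MDUAC-problem.

```
Begin
   Compute the pairs (v_i, u_i) and the sets W_i;
   If ρ(W_1) ≤ k then return −∞;
   For i := 1 to p do
   Begin
      Construct D_i by reversing k arc-disjoint paths from v_i to u_i;
      Let t_i be the value of the MDUAC-problem on D_i with capacity U';
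   End;
   Return U − U' + min{t_1, ..., t_p};
End.
```

Algorithm 1. Computing $\tau_k^*$ in an Eulerian network.

**Theorem 9.** For an Eulerian network and any $k$, Algorithm 1 computes $\tau_k^*$ in $O(m^2n^2)$ time. For integer demands, it can also be implemented with $O(n\log(nU'))$ maximum flow computations.

**Proof.** Correctness follows from Theorem 8 and $\tau_0^*(D_i)=U-U'+t_i$. The tree and the paths take $O(n)$ maximum flow computations. By [6], each of the at most $n-1$ MDUAC-problems is solved in $O(m^2n)$ time, or with $O(\log(nU'))$ maximum flow computations for integer data. □

The algorithms of [6] also return a smallest average cut. For the index minimizing $t_i$, this cut minimizes $\psi_k$, so Theorem 5 gives a worst set of failures.

At the given capacity $U$, the number of tolerable failures can be found faster. Define

$$\sigma=\min_{1\le i\le p}\ \min\{U\rho(S)-d(S):\ u_i\in S,\ v_i\notin S\}.$$

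**Theorem 10.** In a feasible Eulerian network, the least number of arcs whose deletion destroys feasibility is $1+\lfloor\sigma/U\rfloor$. It can be found with at most $2(n-1)$ maximum flow computations.

**Proof.** Let $S^*$ attain $\sigma$. The set $W_1$ is a candidate, so by (5),

$$U\rho(S^*)-d(S^*)\le U\rho(W_1)-d(W_1)<U\rho(W_1)\le U\rho(S^*).$$

Thus $d(S^*)>0$. Conversely, every set of positive demand is a candidate, by Lemma 6(b). Hence

$$\sigma=\min\{U\rho(S)-d(S):\ d(S)>0\}. \tag{7}$$

By (3), $D$ is $k$-secure if and only if $kU\le\sigma$. The count of maximum flow computations follows from Theorem 3 and Lemma 2. □

Since $\rho$ is symmetric here, the minimum in (7) is unchanged if it is taken over all sets with $d(S)\ne0$. These sets form a triple family, so polynomial solvability of (7) can also be deduced from the general theorem of Grötschel, Lovász and Schrijver [8, Section 10.4]. That argument needs symmetry and does not cover the networks of the next section.

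**Example 1.** Take the undirected network on $\{1,2,3,4\}$ in which the edges $12,13,23,34$ have multiplicities $1,2,4,1$. Let $d=(-4,-8,12,0)$ and $U=3$. The star with center 3 is a Gomory–Hu tree. The listed pairs are $(1,3)$ and $(2,3)$, with $W_1=\{2,3,4\}$ and $W_2=\{1,3,4\}$. Every set of positive demand contains node 3, and adding node 4 to it only lowers $\rho$. So three sets matter:

| $S$ | $d(S)$ | $\rho(S)$ | $\rho_1(S)$ | $\rho_2(S)$ |
|---|---|---|---|---|
| $\{3,4\}$ | 12 | 6 | $6-k$ | $6-k$ |
| $W_1$ | 4 | 3 | $3-k$ | 3 |
| $W_2$ | 8 | 5 | 5 | $5-k$ |

We get $\tau_0^*=1$ and $\tau_1^*=3/5$. Both are attained by $\{3,4\}$, which is not one of the cuts of the tree. Next, $\tau_2^*=-1$ is attained by $W_1$, and $\tau_3^*=-\infty$. Also $\sigma=5$, so two deletions are needed to destroy feasibility.

## 5. A STRONGLY POLYNOMIAL TIME ALGORITHM FOR FIXED β

In a general directed network, (5) fails and the paths used in Section 4 need not exist. Instead, we partition the subsets of $N$ into families of two kinds. On a family of the first kind $\rho(S)>k$ throughout, so Newton's method applies. On a family of the second kind $d(S)$ is constant. The balance of the network bounds the number of families.

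For $z\in\{-1,0,1\}^j$ with $0\le j\le p$, write $|z|=j$ and define

$$L(z)=\{S\subseteq N:\ \pi_i(S)=z_i\text{ for } i=1,\dots,j\}.$$

Lemma 2 applies to $L(z)$.

```
Begin
   Compute the pairs (v_i, u_i) and the sets W_i;
   If ρ(W_1) ≤ k then return −∞ and W_1;
   Let λ := 0, and let Q contain only the empty vector;
   Do until (Q is empty)
   Begin
      Remove a vector z from Q;
      If L(z) is nonempty then
      Begin
         Let S minimize ρ over L(z);
         If ρ(S) > k then Improve(z);
         Else if |z| < p then add (z,−1), (z,0) and (z,1) to Q;
         Else if d(S) > 0 then return −∞ and S;
      End;
   End;
   Return U − λ and S*;
End.

Improve(z):
   Repeat
      Let S maximize d(S) − λ(ρ(S) − k) over L(z);
      If this maximum is at most 0 then exit;
      Let λ := d(S)/(ρ(S) − k) and S* := S.
```

Algorithm 2. Computing $\tau_k^*$ in a directed network.

**Lemma 11.** Suppose that $\rho(S)>k$ for all $S\in L(z)$. Then Improve$(z)$ ends after at most $m+1$ maximum flow computations. It replaces $\lambda$ by the larger of $\lambda$ and $\max_{S\in L(z)}d(S)/(\rho(S)-k)$.

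**Proof.** Each update strictly increases $\lambda$ to the ratio of a member of $L(z)$, and the procedure exits exactly when no ratio exceeds $\lambda$. Let $S$ and $S'$ cause two consecutive updates, and let $\lambda<\lambda'$ be the values at which they were chosen. Then

$$d(S)-\lambda(\rho(S)-k)\ge d(S')-\lambda(\rho(S')-k),$$

$$d(S')-\lambda'(\rho(S')-k)>0=d(S)-\lambda'(\rho(S)-k).$$

Adding gives $(\lambda'-\lambda)(\rho(S)-\rho(S'))>0$. So $\rho$ decreases strictly from one update to the next, and there are at most $m$ updates. □

The next lemma bounds the number of patterns of small cuts. The theorem in [3,9] counts which pairs are separated. We also need to record the direction in which each pair is separated.

**Lemma 12.** Let $G$ be an undirected multigraph on $n$ nodes with cut function $c$. Let $\kappa>0$, and let $h\ge1$ be an integer. Suppose that each of the pairs $(v_i,u_i)$ is joined by at least $\kappa$ edge-disjoint paths. Then the sets with $c(S)\le h\kappa/2$ have at most

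$$F(n)=2^h\binom{\max\{n,h\}}{h}$$

different patterns (4). For $n\ge2$, we have $F(n)\le2n^h$.

**Proof.** By doubling all edges and $\kappa$, we may assume that all degrees are even. We use induction on $n$ over such graphs. Loops are deleted whenever they arise. So are pairs whose ends become identical, since their coordinate is always zero. If $n\le h$, there are at most $2^h$ sets. Let $n>h$.

*Case 1: some node $w$ belongs to no pair.* Remove $w$ by Theorem 4. The degrees stay even, and each pair is still joined by $\kappa$ edge-disjoint paths. A new edge $xy$ crosses the cut of $S\setminus\{w\}$ only if one of the two edges it replaces crossed the cut of $S$. Thus $S\setminus\{w\}$ has the same pattern as $S$ and a cut that is no larger. By induction, there are at most $F(n-1)\le F(n)$ patterns.

*Case 2: every node belongs to a pair.* Then all degrees are at least $\kappa$, so $G$ has at least $n\kappa/2$ edges. Let $P$ be the number of patterns, and choose for each pattern one set with $c(S)\le h\kappa/2$. Each chosen set cuts at most a fraction $h/n$ of the edges. Hence some edge is left uncut by at least $(1-h/n)P$ chosen sets.

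Contract this edge. The degrees stay even and no connectivity decreases. The chosen sets that do not cut the edge keep their cut sizes and their distinct patterns. By induction, $(1-h/n)P\le F(n-1)$, so

$$P\le\frac n{n-h}\,2^h\binom{n-1}h=F(n).$$

The last assertion follows from $2^h/h!\le2$ when $n\ge h$, and from $2^h\le n^h$ otherwise. □

Besides $\beta$, we use an additive measure of imbalance:

$$\Delta=\sum_{i\in N}\max\{0,\ \text{outdegree}(i)-\text{indegree}(i)\}.$$

**Theorem 13.** For every network $D$ and every $k\ge0$, Algorithm 2 computes $\tau_k^*$ and a set minimizing $\psi_k$. It uses $O(mn^{h+1})$ maximum flow computations, and hence $O(m^2n^{h+2})$ time, where one may take

a. $h=\lceil2\beta\rceil$, if $D$ is $\beta$-balanced;

b. $h=4+\lceil2\Delta/(k+1)\rceil$, for any $D$.

**Proof.** *Correctness.* If the algorithm returns $-\infty$, it has found a set with $d(S)>0$ and $\rho(S)\le k$. The answer is then correct by Theorem 5.

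Otherwise, the families $L(z)$ that were examined and not subdivided partition the subsets of $N$. Consider a nonempty one that was not passed to Improve. It has $|z|=p$ and contains a set with $d(S)\le0$. By Lemma 6(a), all its members have that same demand. Therefore every set of positive demand lies in a family passed to Improve. By Lemma 11, the final $\lambda$ is the maximum of $d(S)/(\rho(S)-k)$ over these sets, and $S^*$ attains it. Theorem 5 gives $\tau_k^*=U-\lambda$.

*Running time.* We may assume that the first test is passed, so $\rho(W_1)\ge k+1$ and $\kappa>0$. We claim that

$$\rho(S)\le k\quad\Longrightarrow\quad c(S)\le h\kappa/2. \tag{8}$$

In case (a),

$$\kappa=\rho(W_1)+\rho(N\setminus W_1)\ge(1+1/\beta)(k+1).$$

Hence $c(S)\le(1+\beta)k<\beta\kappa\le h\kappa/2$.

In case (b), $\rho(N\setminus S)-\rho(S)$ is the sum over $S$ of out-degree minus in-degree, so it is at most $\Delta$. Hence $c(S)\le2k+\Delta\le h(k+1)/2\le h\kappa/2$. This proves (8).

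By Lemma 6(c) and Menger's theorem, Lemma 12 applies to the multigraph underlying $D$. So, by (8), the sets with $\rho(S)\le k$ have at most $2n^h$ patterns. A vector $z$ is subdivided only if it is a proper prefix of one of these patterns. Thus at most $2pn^h$ vectors are subdivided, and at most $1+6pn^h$ are examined. By Lemmas 2 and 11, each examined vector costs at most $m+2$ maximum flow computations. □

The algorithm does not need to know $\beta$. Part (b) also gives polynomial time for any network obtained from an Eulerian one by adding or deleting $O(k)$ arcs.

## 6. LOWER BOUNDS

### 6.1. *The dependence on β*

In the *multicolored clique problem*, the vertices of a graph are divided into $r\ge2$ classes of size $q$. The question is whether some clique contains one vertex of each class. This problem is NP-hard. Under ETH, it has no $f(r)(rq)^{o(r)}$ time algorithm for any computable function $f$ [1, Chapter 14].

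**Theorem 14.** Under ETH, there is no computable function $g$ for which the $k$-security of feasible $\beta$-balanced networks can be decided in $g(\beta)\,m^{o(\beta)}$ time. This holds even when $U$ and the demands are integers of absolute value at most $n$.

**Proof.** Take an instance of multicolored clique, and number the vertices of each class $1,\dots,q$. For $i<j$ and $a,b\in\{0,\dots,q\}$, put $E_{ij}(a,b)=1$ if $a,b\ge1$ and vertex $a$ of class $i$ is adjacent to vertex $b$ of class $j$. Otherwise put $E_{ij}(a,b)=0$. Define

$$\Phi_{ij}(a,b)=2ab+E_{ij}(a,b),\qquad M=3r^2q^2.$$

For each integer $J$ with $r\le J\le rq$, we build a network that detects a clique whose vertex numbers sum to $J$.

*Construction.* The nodes are $s$, $t$ and $w_{i,a}$ for $1\le i\le r$ and $1\le a\le q$. Write $w_{i,0}=t$ and $w_{i,q+1}=s$. There are three kinds of arcs.

- For each $i$ and $0\le a\le q$, there are $rM$ *heavy* arcs from $w_{i,a}$ to $w_{i,a+1}$.
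- For each $i$ and $0\le a\le q$, there are $M-a^2-\sum_{j>i}\Phi_{ij}(a,q)$ *light* arcs from $w_{i,a+1}$ to $w_{i,a}$.
- For $i<j$ and $1\le a,b\le q$, the number of *cross* arcs from $w_{j,b}$ to $w_{i,a}$ is
$$\Phi_{ij}(a,b)-\Phi_{ij}(a-1,b)-\Phi_{ij}(a,b-1)+\Phi_{ij}(a-1,b-1).$$

Each cross multiplicity is nonnegative, because $2ab$ contributes $2$ and $E_{ij}$ contributes at least $-2$. Since $\Phi_{ij}\le3q^2$, each light multiplicity lies between $M-3rq^2\ge M/2$ and $M$. By telescoping, the total number of cross arcs is $\sum_{i<j}\Phi_{ij}(q,q)\le M$.

Node $t$ has demand $J+1$, node $s$ has demand $rq-J-1$, and all other nodes have demand $-1$. Put

$$U=rq+1,\qquad k=rM-J^2-\binom r2.$$

Then $0<k<rM$, and $d(S)\le U$ for every $S$.

*Balance and feasibility.* A nonempty proper set $S$ separates $\ell\ge1$ of the pairs $\{w_{i,a},w_{i,a+1}\}$. Hence $\rho(S)\ge\ell M/2$ and $\rho(N\setminus S)\le\ell rM+M$. So the network is $(2r+2)$-balanced. It is feasible by Theorem 1.

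*Security.* Since $d(S)\le U$, condition (3) with $\tau=0$ fails exactly when some set has $d(S)>0$ and $\rho(S)\le k$. No heavy arc enters such a set, and the set is neither empty nor $N$. It therefore has the form

$$S_x=\{w_{i,a}:\ 1\le i\le r,\ 0\le a\le x_i\},\qquad x\in\{0,\dots,q\}^r.$$

For each $i<j$, exactly $\Phi_{ij}(x_i,q)-\Phi_{ij}(x_i,x_j)$ cross arcs enter $S_x$. Adding the light arcs, we get

$$\rho(S_x)=rM-\Big(\sum_i x_i\Big)^2-\sum_{i<j}E_{ij}(x_i,x_j),\qquad d(S_x)=J+1-\sum_i x_i.$$

Thus $d(S_x)>0$ means $\sum_i x_i\le J$, and in that case $\rho(S_x)\ge k$. Equality holds if and only if $\sum_i x_i=J$ and $E_{ij}(x_i,x_j)=1$ for all $i<j$. So the network fails to be $k$-secure exactly when there is a multicolored clique with sum $J$.

There are at most $rq$ values of $J$, and each network has $m=O(r^4q^3)$ and $\beta=2r+2$. An algorithm as in the statement would therefore solve multicolored clique in $f(r)(rq)^{o(r)}$ time. □

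In these networks, the required capacity $U-\tau_k^*$ is either at most $U$ or infinite. The same lower bound therefore holds for approximating it within any finite factor.

### 6.2. *The assumptions of the model*

Our model assumes that supply equals demand, that a failed arc loses all its capacity, and that capacities are uniform. Each assumption is needed, even for undirected networks. Part (c) below is a form of Wood's theorem [19] and is included for completeness.

**Theorem 15.** For feasible undirected networks with parallel edges, deciding whether at most $k$ edge failures can destroy feasibility is NP-hard under any one of the following changes.

a. Total supply may exceed total demand, and unused supply is allowed.

b. A failed edge keeps capacity $\theta U$, where $\theta\in(0,1)$ is a fixed rational number.

c. The capacities take the two values 1 and 2.

**Proof.** We reduce from minimum bisection, which is NP-complete [5]. We are given a graph $H$ with $2r$ vertices and $e$ edges, and an integer $B$ with $0\le B\le e$. Call a vertex set $X$ *good* if $|X|=r$ and its cut size $c_H(X)$ is at most $B$. The question is whether a good set exists. Each network below contains $H$. We write $\xi=|X|-r$, and $\rho$ counts the edges of a cut.

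a. Give each vertex of $H$ supply 1, and join it by $B+1$ edges to a new node $t$ with demand $r+1$. Let $U=r+1$ and $k=(B+1)r+B$. The network is feasible. The sets of positive demand are $X\cup\{t\}$ with $\xi\le0$, and their demands are at most $U$. So feasibility can be destroyed exactly when one of them satisfies

$$\rho(X\cup\{t\})=(B+1)(r-\xi)+c_H(X)\le k.$$

This holds if and only if $X$ is good.

b. Put $U=1$, $\mu=(1+\theta)/2$ and

$$K=\left\lceil\frac{2(e+1)}{1-\theta}\right\rceil,\qquad M=\left\lceil\frac K{2\theta}\right\rceil,\qquad k=2rM+Kr+B+1.$$

Join each vertex of $H$ to a new node $t$ by $M$ edges, and to a new node $s$ by $M+K$ edges. The vertices of $H$ have demand $\mu K$, and

$$d_t=\theta k-\mu Kr\ge0,\qquad d_s=-\theta k-\mu Kr.$$

The failures can violate the cut condition of $S$ if and only if

$$d(S)>\max\{\theta\rho(S),\ \rho(S)-(1-\theta)k\}. \tag{9}$$

A set containing $s$ has $d(S)\le0$. A set $X$ containing neither $s$ nor $t$ has $d(X)=\mu K|X|\le2\theta M|X|\le\theta\rho(X)$. So neither kind satisfies (9).

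For $S=X\cup\{t\}$, put $\zeta=c_H(X)-B-1\ge-(e+1)$. Then

$$\rho(S)=k+K\xi+\zeta,\qquad d(S)=\theta k+\mu K\xi.$$

With $\eta=(1-\theta)K/2\ge e+1$, condition (9) says that $\eta\xi>\theta\zeta$ and $-\eta\xi>\zeta$. The first inequality fails if $\xi\le-1$, and the second fails if $\xi\ge1$. For $\xi=0$, both say $\zeta<0$. Hence (9) holds exactly when $X$ is good.

It remains to check feasibility before the failures. Only a set satisfying (9) could violate it, and such a set has $\rho(S)\ge k-(e+1)\ge\theta k=d(S)$.

c. Let $K=B+1$ and $k=2Kr$. The edges of $H$ have capacity 1. Join each vertex of $H$ to a new node $s$ by $2K$ edges of capacity 2, and to a new node $t$ by $3K$ edges of capacity 1. Put $d_t=-d_s=3Kr+K$, with all other demands zero.

The sets of positive demand are $X\cup\{t\}$. Their cuts have capacity at least $6Kr\geq d_t$, so the network is feasible. After the $k$ largest edges of such a cut are deleted, its capacity is $3Kr+K|\xi|+c_H(X)$. This is less than $d_t$ if and only if $X$ is good. □

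## REFERENCES

[1] Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S., *Parameterized Algorithms*, Springer, 2015.

[2] Ene, A., Miller, G., Pachocki, J., and Sidford, A., "Routing under balance", *STOC* (2016) 598-611.

[3] Fung, W.S., and Harvey, N.J.A., "Graph sparsification by edge-connectivity and random spanning trees", arXiv:1005.0265, 2010.

[4] Gale, D., "A theorem on flows in networks", *Pacific Journal of Mathematics*, 7 (1957) 1073-1082.

[5] Garey, M.R., Johnson, D.S., and Stockmeyer, L., "Some simplified NP-complete graph problems", *Theoretical Computer Science*, 1 (1976) 237-267.

[6] Ghiyasvand, M., "Weakly and strongly polynomial algorithms for computing the maximum decrease in uniform arc capacities", *Yugoslav Journal of Operations Research*, 26 (2016) 159-171.

[7] Gomory, R.E., and Hu, T.C., "Multi-terminal network flows", *Journal of the SIAM*, 9 (1961) 551-570.

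[8] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] Hariharan, R., and Panigrahi, D., "A general framework for graph sparsification", arXiv preprint, 2010.

[10] Hoffman, A.J., "Some recent applications of the theory of linear inequalities to extremal combinatorial analysis", *Proceedings of Symposia in Applied Mathematics*, 10 (1960) 113-127.

[11] Lacroix, M., Mahjoub, A.R., Martin, S., and Picouleau, C., "On the NP-completeness of the perfect matching free subgraph problem", *Theoretical Computer Science*, 423 (2012) 25-29.

[12] Lawler, E.L., "A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem", *Management Science*, 18 (1972) 401-405.

[13] Lovász, L., "On some connectivity properties of Eulerian graphs", *Acta Mathematica Academiae Scientiarum Hungaricae*, 28 (1976) 129-138.

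[14] Mader, W., "A reduction method for edge-connectivity in graphs", *Annals of Discrete Mathematics*, 3 (1978) 145-164.

[15] McCormick, S.T., and Ervolina, T.R., "Computing maximum mean cuts", *Discrete Applied Mathematics*, 52 (1994) 53-70.

[16] Orlin, J.B., "Max flows in O(nm) time, or better", *STOC* (2013) 765-774.

[17] Padberg, M.W., and Rao, M.R., "Odd minimum cut-sets and b-matchings", *Mathematics of Operations Research*, 7 (1982) 67-80.

[18] Ratliff, H.D., Sicilia, G.T., and Lubore, S.H., "Finding the n most vital links in flow networks", *Management Science*, 21 (1975) 531-539.

[19] Wood, R.K., "Deterministic network interdiction", *Mathematical and Computer Modelling*, 17 (1993) 1-18.

[20] Zenklusen, R., "Extensions to network flow interdiction on planar graphs", arXiv:0801.1737, 2008.
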